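\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\eps{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{The one-third threshold in the weak approximation of Schr\"odinger-F\"ollmer diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Euler-Maruyama scheme, with $n$ uniform steps and exact drift, for the Schr\"odinger-F\"ollmer diffusion whose target density $\rho$ has finite moments of all orders. For Lipschitz test functions with Lipschitz gradient, we prove weak order one, and identify the leading term, as soon as $\rho^{1/3}\in W^{1/3,3}(\R^d)$. The density may vanish. The exponent $1/3$ is optimal: if $\rho^{1/3}$ has $\alpha\in(0,1/3)$ derivatives in $L^3$, then the worst-case order is exactly $(1+3\alpha)/2$, already for the mean. For a positive Lipschitz density truncated to a bounded $C^2$ domain, the error is $(c+o(1))n^{-1}\log n$, where $c$ is an explicit boundary integral.
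\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^d$ with density $\rho$ and with finite moments of all orders. Write $G_t$ for the density of $N(0,tI)$ and put $\varphi=\rho/G_1$. The subject of this paper is the \emph{Schr\"odinger-F\"ollmer diffusion}
\begin{equation}\label{SFD}
 dX_t=b(t,X_t)\,dt+dB_t,\quad 0\le t\le 1,\quad X_0=0,
\end{equation}
where $B$ is a standard Brownian motion and
\[
 b=\nabla\log h,\qquad h(t,x)=\int_{\R^d}\varphi(y)G_{1-t}(y-x)\,dy,\quad 0<t<1,
\]
with $b(0,0)=\int y\,\mu(dy)$. Other time horizons reduce to this one by scaling. The law of $X$ has density $\varphi(X_1)$ with respect to the Wiener measure, so that $X_1\sim\mu$. When its entropy is finite, it solves Schr\"odinger's bridge problem between $\delta_0$ and $\mu$; see F\"ollmer \cite{Fol}. Huang et al.~\cite{Hua} proposed to sample from $\mu$ by the Euler-Maruyama scheme
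\begin{equation}\label{EM}
 Y_{k+1}=Y_k+n^{-1}b(t_k,Y_k)+n^{-1/2}Z_{k+1},\qquad Y_0=0,\quad t_k=k/n,
\end{equation}
where the $Z_k$ are independent standard normal vectors.

Endo and Nakano \cite{EN} asked how far the assumptions on $\rho$ can be relaxed if only weak approximation is required. They proved convergence in total variation, without a rate, when $\log\varphi$ is Lipschitz. After mixing $\mu$ with a Gaussian, they also treated possibly vanishing densities such that
\begin{equation}\label{ENcond}
 |\varphi(x)-\varphi(y)|\le C_1(1+\varphi(x)+\varphi(y))|x-y|,\quad x,y\in\R^d.
\end{equation}
Kaneko and Nakano \cite{KN} obtained the total variation rate $n^{-1/2}$ for positive densities of finite relative Fisher information, and $n^{-1/3}$ for the regularized scheme under \eqref{ENcond}. First-order results ask for much more. Wang and Zhang \cite{WZ1} prove order one in the $2$-Wasserstein distance when $\varphi$ is bounded below and $\varphi,\nabla\varphi,\nabla^2\varphi$ are Lipschitz. With one more derivative they get $n^{-1}\log n$ in total variation \cite{WZ2}. Koike \cite{Koi} gives Wasserstein bounds under Lipschitz-type conditions on the drift. The expansion of Talay and Tubaro \cite{TT} for the \emph{weak error}
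\[
 e_n(f)=\E f(Y_n)-\int f\,d\mu
\]
is carried over to smooth diffusion samplers by Hurault et al.~\cite{HMP}.

Our aim is to determine how much regularity weak order one actually requires for the scheme \eqref{EM}. For Lipschitz $f$ with Lipschitz gradient, the answer is one third of a derivative. We show that $ne_n(f)$ converges whenever $\rho^{1/3}\in W^{1/3,3}(\R^d)$ (Theorem \ref{thm:main}). This covers both settings of \cite{EN}, with no regularization. Order one can fail for $1/3$-H\"older $\varphi$ with values in $[1/2,3/2]$, and at regularity $\alpha\in(0,1/3)$ the worst-case order is $(1+3\alpha)/2$ (Theorem \ref{thm:sharp}). A jump across a smooth boundary lies exactly at the threshold and produces an explicit term of order $n^{-1}\log n$ (Theorem \ref{thm:jump}). The constants in these results depend on $d$. When $\log\varphi$ is Lipschitz, we add a dimension-free first-order bound for Lipschitz $f$ (Theorem \ref{thm:lip}).

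Informally, the threshold arises as follows. Suppose that $\rho$ oscillates with relative amplitude $a$ on the scale $n^{-1/2}$. The scheme cannot resolve the oscillation, which a smooth $f$ hardly notices. If the profile is asymmetric, however, the scheme also moves mass in a preferred direction. The terms of order $a$ and $a^2$ in this displacement cancel, and a shift of order $a^3n^{-1/2}$ remains. For $a=n^{-\alpha/2}$ this exceeds $1/n$ precisely when $\alpha<1/3$. A cubic flux produces the same exponent in Onsager's problem on energy conservation in fluids \cite{CET,Eyi,CCFS}.

\section{Main results}

Our standing assumption is the following.
\begin{enumerate}
\item[(H1)] The measure $\mu$ has a density $\rho$, and $\int|y|^p\mu(dy)<\infty$ for all $p\ge1$.
\end{enumerate}
We measure the regularity of $\rho$ by
\[
 \omega(r)=r+\sup_{|y|\le r}\big\|\rho^{1/3}(\cdot+y)-\rho^{1/3}\big\|_{L^3(\R^d)},\quad r>0.
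\]
This function is nondecreasing, is at most $3$ on $(0,1]$, and satisfies $\omega(\lambda r)\le(1+\lambda)\omega(r)$. The threshold condition is
\begin{enumerate}
\item[(H2)] $\displaystyle\int_0^1\omega(r)^3r^{-2}\,dr<\infty$.
\end{enumerate}
It is equivalent to $\rho^{1/3}\in W^{1/3,3}(\R^d)$, that is, to
\begin{equation}\label{gag}
 \iint_{|x-y|\le1}\frac{|\rho(x)^{1/3}-\rho(y)^{1/3}|^3}{|x-y|^{d+1}}\,dx\,dy<\infty .
\end{equation}
Indeed, by the triangle inequality, the supremum in the definition of $\omega(r)$ is comparable to the $L^3$-average over $|y|\le r$.

Let $\C_1$ be the set of $1$-Lipschitz functions on $\R^d$. For $1<\beta\le2$, let $\C_\beta$ be the set of differentiable $f\in\C_1$ with $|\nabla f(x)-\nabla f(y)|\le|x-y|^{\beta-1}$ for all $x,y$. Given $f\in\C_1$, put
\[
 u(t,x)=\E[f(X_1)\mid X_t=x],\qquad
 \Gamma(t)=-\frac12\,\E\big[(\nabla b:\nabla^2u)(t,X_t)\big],\quad 0<t<1.
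\]
Here the colon is the Hilbert-Schmidt inner product, and $|\cdot|$ will denote the corresponding norm.

\begin{thm}\label{thm:main}
Assume $(H1)$, and let $Y$ be given by $\eqref{EM}$.
\begin{enumerate}
\item[\rm(a)] If $(H2)$ holds, then $\sup_{f\in\C_2}|e_n(f)|=O(1/n)$. Moreover, for each $f\in\C_2$ the function $\Gamma$ is integrable and
\[
 \lim_{n\to\infty}n\,e_n(f)=\int_0^1\Gamma(t)\,dt .
\]
\item[\rm(b)] Let $\alpha\in(0,1]$, $\beta\in[1,2]$ and $\kappa=\frac12\min\{\alpha+\beta,\,1+3\alpha\}$. If $\omega(r)\le Kr^\alpha$ on $(0,1]$, then for $n\ge2$,
\[
 \sup_{f\in\C_\beta}|e_n(f)|\le
 \begin{cases}Cn^{-\min\{\kappa,1\}},&\kappa\ne1,\\ Cn^{-1}\log n,&\kappa=1,\end{cases}
\]
where $C$ depends only on $d,\alpha,\beta,K$ and a bound on finitely many moments of $\mu$.
\end{enumerate}
\end{thm}

For $\beta=2$ the exponent in (b) is $\min\{(1+3\alpha)/2,1\}$.

\begin{rem}\label{rem:ex}
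Condition \eqref{ENcond}, which holds in particular when $\log\varphi$ is Lipschitz, implies (H1) and (H2). Indeed, it makes $\varphi$ locally Lipschitz with $|\nabla\varphi|\le C_1(1+2\varphi)$, so $\varphi$ and $\nabla\varphi$ grow at most exponentially. Hence (H1) holds, and the Lipschitz constant $L(x)$ of $\rho$ on the unit ball around $x$ is integrable in $x$. In \eqref{gag} we may assume $\rho(y)<\rho(x)$ by symmetry. The numerator is then at most $\min\{\rho(x),L(x)^3|x-y|^3\rho(x)^{-2}\}$, so the integral in $y$ is at most $C_dL(x)$.

Further examples come from
\[
 |a^{1/3}-c^{1/3}|^3\le|a^{1/2}-c^{1/2}|^2\le|a-c|,\quad a,c\ge0.
\]
The first inequality shows that (H2) holds if $\sqrt\rho\in W^{1/2,2}(\R^d)$, and so if $\rho$ has finite Fisher information. The second gives $\omega(r)\le Kr^{1/3}$ if $\rho$ has bounded variation. Under (H1), the error over $\C_2$ is then $O(n^{-1}\log n)$.
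\end{rem}

\begin{rem}
For general equations with additive noise, Bencheikh and Jourdain \cite{BJ} obtain order $1/2$ for a time-randomized scheme with bounded measurable drift, and Holland \cite{Hol} obtains order almost $(1+\gamma)/2$ for $\gamma$-H\"older drift. Under (H2) the terminal drift $\nabla\log\varphi$ need not exist as a function. The results of \cite{KN,WZ1,WZ2} are stated in metrics stronger than ours, and Theorem \ref{thm:main} does not imply them. For diffusion samplers on grids that are refined geometrically near the terminal time, nearly first-order bounds under weak assumptions are proved in \cite{LY,Ste}. All our statements concern the uniform grid.
\end{rem}

We deduce Theorem \ref{thm:main} from an error formula that needs no regularity of $\rho$. The same formula will give the lower bounds at and below the threshold. Put
\[
 \eps_\beta(s)=s^{\beta/2}\omega(\sqrt s)+s^{1/2}\omega(\sqrt s)^3,\quad 0<s\le1 .
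\]

\begin{thm}\label{thm:formula}
Assume $(H1)$. There is a constant $C$, depending only on $d$ and a bound on finitely many moments of $\mu$, such that for all $\beta\in[1,2]$, $f\in\C_\beta$, $n\ge2$ and $s\in(0,1)$,
\begin{gather}
 \Big|e_n(f)-\frac1n\int_0^{1-1/n}\Gamma(t)\,dt\Big|\le C\sum_{j=1}^nj^{-5/2}\eps_\beta(j/n),\label{F1}\\
 |\Gamma(1-s)|\le Cs^{-2}\eps_\beta(s).\label{F2}
\end{gather}
If $\beta=2$ and $t=1-s\ge1/2$, then
\begin{equation}\label{F3}
 \Big|\Gamma(t)-\frac s4\,\E\big[|\nabla b(t,X_t)|^2\,b(t,X_t)\cdot\nabla f(X_t)\big]\Big|\le Cs^{-1}\omega(\sqrt s).
\end{equation}
\end{thm}

\begin{rem}
As in \cite{EN,KN}, we compare the scheme with the diffusion by Girsanov's theorem. The martingale property of the drift and the cumulant formulas in Step (i) are standard in the theory of F\"ollmer's process and of Eldan's stochastic localization \cite{Eld}. They are used for discretization estimates in \cite{BDDD,KN}. The exponent $1/3$ comes from the $L^3$ estimate \eqref{A} and the cancellation in Step (vi).
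\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
We work on $C([0,1],\R^d)$, with coordinate process $X$ and the filtration $(\F_t)$ completed under the Wiener measure. Let $P$ be the law of \eqref{SFD}. The symbols $\E$ and $\|\cdot\|_q$ refer to $P$. For a function $g(t,x)$ we write $g_t=g(t,X_t)$. The constants in $\lesssim$ and $O(\cdot)$ depend on $d$, on the exponents $p,q$ below, and on moments of $\mu$. Only finitely many exponents are used.

\medskip
Step (i). We estimate the conditional laws of $X_1$. Let $s=1-t$, and let $\pi_t$ be the conditional density of $\xi_t=(X_1-X_t)/\sqrt s$ given $\F_t$. Given $X_1$, the path is a Brownian bridge. Thus $\xi_t=\sqrt sX_1+\sqrt tZ$ with $Z$ standard normal and independent of $X_1$, and $\|\xi_t\|_q\lesssim1$.

The law of $X_1$ given $X_t=x$ is proportional to
\begin{equation}\label{tilt}
 \exp\big((x\cdot y-t|y|^2/2)/s\big)\mu(dy).
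\end{equation}
Denote by $m_t,\Sigma_t,T_t$ the mean, covariance and third central moment tensor of $\pi_t$. Differentiating in $x$ gives
\begin{equation}\label{cum}
 b_t=s^{-1/2}m_t,\qquad\nabla b_t=s^{-1}(\Sigma_t-I),\qquad\nabla^2b_t=s^{-3/2}T_t .
\end{equation}
Similarly, let $v(t,x)=\E[F(X_1)\mid X_t=x]$ with $F$ Lipschitz. Then $s^{l/2}\nabla^lv_t$ is the conditional joint cumulant of $F(X_1)$ and $l$ copies of $\xi_t$, so
\begin{equation}\label{vbound}
 \|\nabla^lv_t\|_q\lesssim s^{-l/2}\|F(X_1)\|_{2q},\quad l=1,2,3 .
\end{equation}
This remains true if $F$ depends on an $\F_t$-measurable parameter. The equations $\partial_th+\frac12\Delta h=0$ and $\partial_tv+\frac12\Delta v+b\cdot\nabla v=0$, together with It\^o's formula, yield
\begin{equation}\label{ito}
\begin{gathered}
 db=\nabla b\,dB,\qquad d\nabla b=\nabla^2b\,dB-(\nabla b)^2dt,\qquad
 d\nabla v=\nabla^2v\,dB-\nabla b\nabla v\,dt,\\
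 d\nabla^2v=\nabla^3v\,dB-(\nabla b\nabla^2v+\nabla^2v\nabla b+\nabla^2b\nabla v)\,dt .
\end{gathered}
\end{equation}
At $t=0$ we define these processes by the cumulant formulas with $\pi_0=\rho$. They are then continuous at $0$ in every $L^q$, and \eqref{ito} holds on $[0,1)$.

For $p\ge0$ put $A^{(p)}_t=\int(1+|z|)^p|\pi_t(z)-G_1(z)|\,dz$. We claim that
\begin{equation}\label{A}
 \|A^{(p)}_t\|_q\lesssim\omega(\sqrt s)^{3/q},\quad q\ge3 .
\end{equation}
By Jensen's inequality $(A^{(p)}_t)^q\lesssim(A^{(pq/3)}_t)^3$, so it suffices to take $q=3$. For $t\le1/2$ the claim follows from the moment bounds on $\xi_t$. Let $t>1/2$ and $w(z)=(1+|z|)^p$. The pair $(X_t,\xi_t)$ has density
\[
 H(x,z)=\rho(y)G_t(z-\sqrt sy),\qquad y=x+\sqrt sz .
\]
For fixed $y$, the $L^3(dz)$ norm of $w(z)\big(G_t(z-\sqrt sy)^{1/3}-G_1(z)^{1/3}\big)$ is $O(\sqrt s(1+|y|)^{p+1})$. For fixed $z$, the $L^3(dx)$ norm of $\rho(y)^{1/3}-\rho(x)^{1/3}$ is at most $(1+|z|)\omega(\sqrt s)$. Therefore
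\[
 \big\|w\,\big(H^{1/3}-\rho^{1/3}\otimes G_1^{1/3}\big)\big\|_{L^3(dx\,dz)}\lesssim\omega(\sqrt s).
\]
Let $\rho_t=\int H(\cdot,z)dz=G_th(t,\cdot)$ be the density of $X_t$. By the triangle inequality in $L^3(dz)$,
\[
 |\rho_t(x)^{1/3}-\rho(x)^{1/3}|\le\|H(x,\cdot)^{1/3}-\rho(x)^{1/3}G_1^{1/3}\|_{L^3}.
\]
So we may replace $\rho$ by $\rho_t$ in the preceding estimate, which then reads
\[
 \E\|w(\pi_t^{1/3}-G_1^{1/3})\|_{L^3}^3\lesssim\omega(\sqrt s)^3.
\]
Finally, $|a-c|\le|a^{1/3}-c^{1/3}|(a^{1/3}+c^{1/3})^2$ and H\"older's inequality give $A^{(p)}_t\le4\|w(\pi_t^{1/3}-G_1^{1/3})\|_{L^3}$. This proves \eqref{A}.

From now on $A_t=A^{(3)}_t$. Since $|m_t|+|\Sigma_t-I|+|T_t|\lesssim A_t+A_t^3$, we obtain
\begin{equation}\label{bbound}
 \|\nabla^lb_t\|_q\lesssim s^{-(l+1)/2}\omega(\sqrt s)^{3/q},\quad l=0,1,2,\quad q\ge3 .
\end{equation}

\medskip
Step (ii). We turn to the likelihood ratio. Let $Q$ be the law of the continuous interpolation of \eqref{EM}, which has drift $b_{t_k}$ on $[t_k,t_{k+1})$. On this interval put $\theta_t=b_{t_k}-b_t$. For $t<1$, both $P$ and $Q$ are equivalent to the Wiener measure on $\F_t$, and $M_t=dQ/dP|_{\F_t}$ satisfies $dM=M\theta\cdot dB$. With $\inf\emptyset=\infty$, define
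\[
 \tau=\inf\{t\le t_{n-1}:|M_t-1|=1/2\},\qquad N_t=M_{t\wedge\tau}.
\]
Whenever an index $k\le n-2$ is fixed, we write
\[
 s=1-t_k,\qquad\delta=\frac1{n-k},\qquad\omega=\omega(\sqrt s),\qquad\eps=\eps_\beta(s),\qquad I_k=[t_k,t_{k+1}).
\]
Thus $1/n=\delta s$, and $s/2\le1-t\le s$ on $I_k$. For $t\in I_k$ and $q\ge3$, the Burkholder-Davis-Gundy inequality, \eqref{ito} and \eqref{bbound} give
\begin{equation}\label{incr}
\begin{gathered}
 \|\theta_t\|_q\lesssim\delta^{1/2}s^{-1/2}\omega^{3/q},\qquad
 \|\nabla b_t-\nabla b_{t_k}\|_q\lesssim\delta^{1/2}s^{-1}\omega^{3/q},\\
 \|N_t-N_{t_k}\|_q\lesssim\delta\,\omega^{3/q}.
\end{gathered}
\end{equation}
Burkholder's square function inequality for the martingale $b$ shows that
\[
 \Big\|\int_0^{t_{k+1}}|\theta_t|^2dt\Big\|_{q/2}
 \le\int_0^{1/n}\Big\|\sum_{i\le k}|b_{t_i+r}-b_{t_i}|^2\Big\|_{q/2}dr
 \lesssim\frac1n\|b_{t_{k+1}}\|_q^2\lesssim\delta\,\omega^{6/q}.
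\]
Hence, for every $q\ge3$,
\begin{equation}\label{Nbound}
 \sup_{t\le t_{k+1}}\|N_t-1\|_q\lesssim\delta^{1/2}\omega^{3/q},\qquad
 P(\tau\le t_{k+1})\lesssim\delta^{q/2}\omega^3 .
\end{equation}

\medskip
Step (iii). Since $q$ is arbitrary in \eqref{Nbound}, a crude bound on the scheme after $\tau$ will be enough. On the event $E_k=\{t_k<\tau\le t_{k+1}\}$ put
\[
 \Theta=\Big(\int|z|^8\pi_\tau(z)dz\Big)^{1/8},\qquad V=1+\sqrt s\,|b_{t_k}|+\Theta .
\]
We show that
\begin{equation}\label{crude}
 \E_Q\big[|X_1-X_\tau|\,\big|\,\F_\tau\big]\lesssim\delta^{-5}\sqrt s\,V\quad\text{on }E_k .
\end{equation}
Condition on $\F_\tau$, and let $\sigma^2=1-\tau$. For $i>k$ set $x_i=(X_{t_i}-X_\tau)/\sigma$ and $r_i=(t_i-\tau)/\sigma^2$. By \eqref{tilt}, under $Q$ we have
\[
 x_{i+1}=x_i+\frac{m(r_i,x_i)-x_i}{n-i}+\frac{Z_{i+1}}{\sigma\sqrt n},
\]
where $m(r,x)$ is the mean of the probability density proportional to $w_{r,x}\pi_\tau$, and
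\[
 w_{r,x}(z)=\exp\Big(-\frac{|x-rz|^2}{2r(1-r)}\Big),\qquad w_{0,0}=1 .
\]
For $r>0$ this weight is a decreasing function of $|z-x/r|$. Reweighting therefore decreases the mean of $|z-x/r|$, and
\begin{equation}\label{cheb}
 |m(r,x)|\le2|x|/r+\Theta .
\end{equation}

Consider first $r=r_{k+1}\in[0,1/2]$ and $x=x_{k+1}=r\sigma b_{t_k}+\sqrt rZ$, where $Z$ is standard normal. If $r=0$, then $|m|\le\Theta$. If $rV^2\ge1$, then \eqref{cheb} gives $|m|\le2V(1+|Z|)$. If $0<rV^2<1$, then Jensen's inequality gives $\int w_{r,x}\pi_\tau\ge e^{-3|Z|^2-3}$, whence $|m|\le\Theta e^{3(|Z|^2+1)/8}$. In all cases $|m|$ has conditional mean $O(V)$.

As $\sigma\sqrt n\ge1$, the numbers $D_i=\E_Q[|x_i|\mid\F_\tau]$ thus satisfy $D_{k+2}\lesssim V$. For $k+2\le i<n$ we have
\[
 \frac1{(n-i)r_i}=\frac1{n-i}+\frac1{n(t_i-\tau)},
\]
and \eqref{cheb} gives
\[
 D_{i+1}\le\Big(1+\frac2{n-i}+\frac2{i-k-1}\Big)D_i+O(V).
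\]
There are fewer than $1/\delta$ steps, and the product of the factors is $O(\delta^{-4})$. This proves \eqref{crude}.

\medskip
Step (iv). We reduce \eqref{F1} to a one-step estimate. Let $\tau'=\tau\wedge t_{n-1}$. Since $du=\nabla u\cdot dB$,
\begin{equation}\label{dec}
 e_n(f)=\E_Q[f(X_1)-u_{\tau'}]+\E\int_0^{\tau'}N_t\,\theta_t\cdot\nabla u_t\,dt .
\end{equation}
Note that $Q\le\frac32P$ on $\F_{\tau'}$.

On $\{\tau=\infty\}$, put $t=t_{n-1}$. Given $\F_t$, the first term of \eqref{dec} integrates $z\mapsto f(X_t+n^{-1/2}z)$ against $G_1(\cdot-m_t)-\pi_t$. This signed density annihilates affine functions, and the integrand differs from an affine function by at most $n^{-\beta/2}|z|^\beta$. Also $\int(1+|z|)^2|G_1(z-m_t)-G_1(z)|dz\lesssim|m_t|+|m_t|^3$. So this event contributes
\[
 O\big(n^{-\beta/2}\E[A_t+A_t^3]\big)=O(\eps_\beta(1/n)).
\]

On $E_k$ we have $|u_\tau-f(X_\tau)|\le\sqrt s\,\Theta$. By \eqref{crude}, the contribution of $E_k$ is $O(\delta^{-5}\sqrt s\,\E[V1_{E_k}])$. Let $S=s^{-1/2}\int_{t_k}^1|b_t|dt$. Equation \eqref{SFD} and the strong Markov property give $\Theta\lesssim1+\E[S^8\mid\F_\tau]^{1/8}$. By \eqref{bbound}, $\|S\|_8+\sqrt s\|b_{t_k}\|_8\lesssim\omega^{3/8}$. Using \eqref{Nbound} with $q=20$, we find
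\[
 \E[V1_{E_k}]\lesssim P(E_k)+\omega^{3/8}P(E_k)^{7/8}\lesssim\delta^8\omega^3 .
\]
Hence $E_k$ contributes $O(\delta^3\eps)$.

For the second term of \eqref{dec}, the cumulant formula gives $|\nabla u_t|\le\int|z|^2\pi_t\le d+A_t$. For $t\in I_k$ it follows that
\[
 \E\big[1_{\{\tau\le t\}}|\theta_t||\nabla u_t|\big]
 \lesssim\|\theta_t\|_3\big(P(\tau\le t)^{2/3}+\omega P(\tau\le t)^{1/3}\big)\lesssim\delta^2s^{-1/2}\omega^3 .
\]
So we may replace $\tau'$ by $t_{n-1}$ at a cost $O(\delta^3\eps)$ on each $I_k$. With $j=n-k$, the estimate \eqref{F1} will follow from
\begin{equation}\label{goal}
 \int_{I_k}\E[N_t\,\theta_t\cdot\nabla u_t]\,dt=\frac1n\int_{I_k}\Gamma(t)\,dt+O(\delta^{5/2}\eps),\quad k\le n-2 .
\end{equation}

\medskip
Step (v). Fix $k\le n-2$ and let $t\in I_k$. We split $f$ into an affine part and a remainder, and treat the remainder first. Put $\psi=\nabla(f*G_s)$ if $t_k\ge1/2$, and $\psi=0$ otherwise. In both cases $|\psi|\le1$, $|\nabla\psi|\lesssim s^{\beta/2-1}$, and
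\[
 |f(y)-f(x)-\psi(x)\cdot(y-x)|\lesssim|y-x|^\beta+s^{(\beta-1)/2}|y-x| .
\]
Below, $\psi$ and $\operatorname{div}\psi$ are evaluated at $X_{t_k}$. Define $v$ as in Step (i) from $F(y)=f(y)-f(X_{t_k})-\psi\cdot(y-X_{t_k})$, with $X_{t_k}$ frozen. Since $\E[X_1\mid X_t=x]=x+(1-t)b(t,x)$, we have
\begin{equation}\label{split}
 \nabla u_t=\nabla v_t+\psi+(1-t)\nabla b_t\psi .
\end{equation}
Differentiating once more, and using that $b$ is a gradient, we get $\Gamma=\Gamma_1+\Gamma_2$ on $I_k$, where
\[
 \Gamma_1(t)=-\frac12\E[\nabla b_t:\nabla^2v_t],\qquad
 \Gamma_2(t)=-\frac{1-t}4\,\E\big[\psi\cdot(\nabla|\nabla b|^2)_t\big].
\]
As $\|F(X_1)\|_q\lesssim s^{\beta/2}$, the formulas \eqref{vbound}, \eqref{ito} and \eqref{bbound} give
\begin{equation}\label{vincr}
 \|\nabla^lv_t\|_q\lesssim s^{(\beta-l)/2},\qquad
 \|\nabla^lv_t-\nabla^lv_{t_k}\|_q\lesssim\delta^{1/2}s^{(\beta-l)/2},\quad l=1,2 .
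\end{equation}
Consequently,
\begin{equation}\label{G1}
 |\Gamma_1(t)|\lesssim s^{\beta/2-2}\omega,\qquad|\Gamma_1(t)-\Gamma_1(t_k)|\lesssim\delta^{1/2}s^{\beta/2-2}\omega .
\end{equation}

Let $U$ be an adapted $\R^d$-valued process in $L^3$. Since $\E[\theta_t\mid\F_{t_k}]=0$,
\[
 \E[(N_t-1)\theta_t\cdot U_t]=\E[(N_t-N_{t_k})\theta_t\cdot U_t]+\E[(N_{t_k}-1)\theta_t\cdot(U_t-U_{t_k})].
\]
By \eqref{incr} and \eqref{Nbound}, this gives
\begin{equation}\label{remove}
 \big|\E[(N_t-1)\theta_t\cdot U_t]\big|\lesssim\delta s^{-1/2}\omega^2\big(\delta^{1/2}\|U_t\|_3+\|U_t-U_{t_k}\|_3\big).
\end{equation}
For $U=\nabla v$ the right-hand side is $O(\delta^{3/2}s^{\beta/2-1}\omega^2)$. Moreover, by \eqref{ito},
\begin{align*}
 \E[\theta_t\cdot\nabla v_t]&=\int_{t_k}^t\big(2\Gamma_1(r)-\E[\theta_r\cdot\nabla b_r\nabla v_r]\big)dr\\
 &=2(t-t_k)\Gamma_1(t_k)+O(\delta^{3/2}s^{\beta/2-1}\omega).
\end{align*}
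Integrating over $I_k$ and using \eqref{G1} again, we obtain
\begin{equation}\label{part1}
 \int_{I_k}\E[N_t\,\theta_t\cdot\nabla v_t]\,dt=\frac1n\int_{I_k}\Gamma_1(t)\,dt+O(\delta^{5/2}\eps).
\end{equation}

\medskip
Step (vi). We now treat the affine part, and may assume $t_k\ge1/2$. Put $g(t)=\E[\theta_t\cdot\nabla b_t\psi]$. By \eqref{remove} with $U=\nabla b\,\psi$,
\[
 \E[N_t\,\theta_t\cdot\nabla b_t\psi]=g(t)+O(\delta^{3/2}s^{-3/2}\omega^3).
\]
Next, $N$ and $\theta$ are martingales on $I_k$, and $|1_{\{r<\tau\}}N_r-1|\le2|N_r-1|$. Hence
\begin{align*}
 \E[N_t\,\theta_t\cdot\psi]&=-\int_{t_k}^t\E\big[1_{\{r<\tau\}}N_r\,\theta_r\cdot\nabla b_r\psi\big]dr\\
 &=-\int_{t_k}^tg(r)\,dr+O(\delta^2s^{-1/2}\omega^3).
\end{align*}
Combining the two formulas by Fubini's theorem, we get
\begin{equation}\label{aff}
 \int_{I_k}\E\big[N_t\,\theta_t\cdot(\psi+(1-t)\nabla b_t\psi)\big]dt=(1-t_{k+1})\int_{I_k}g(t)\,dt+O(\delta^{5/2}\eps).
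\end{equation}

A direct estimate of $g$ gives only two powers of $\omega$. The third comes from an integration by parts. For $t>t_k$, the pair $(X_{t_k},X_t)$ has density $G_{t_k}(x)G_{t-t_k}(y-x)h(t,y)$. Applying $\nabla_x+\nabla_y$ to its logarithm gives $b(t,y)-x/t_k$. Therefore
\[
 \E\big[\psi\cdot(\nabla_x+\nabla_y)\Psi(X_{t_k},X_t)\big]=-\E\big[\Psi(X_{t_k},X_t)\,\Xi_t\big],
\]
where
\[
 \Xi_t=\operatorname{div}\psi+\psi\cdot(b_t-X_{t_k}/t_k).
\]
We use this for $\Psi=\frac12|b(t_k,x)-b(t,y)|^2$ and for $\Psi=|\nabla b(t,y)|^2$. Both are smooth, and all terms are integrable by \eqref{bbound}. In the first case $(\nabla_x+\nabla_y)\Psi=(\nabla b_{t_k}-\nabla b_t)\theta_t$, and $\E[\psi\cdot\nabla b_{t_k}\theta_t]=0$. We arrive at the identities
\begin{equation}\label{ibp}
 g(t)=\frac12\E[|\theta_t|^2\Xi_t],\qquad\Gamma_2(t)=\frac{1-t}4J(t),\qquad J(t):=\E[|\nabla b_t|^2\Xi_t].
\end{equation}

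Now $\|\Xi_t\|_3\lesssim s^{\beta/2-1}+s^{-1/2}\omega$ and $\Xi_t-\Xi_{t_k}=-\psi\cdot\theta_t$. By H\"older's inequality, \eqref{bbound} and \eqref{incr}, for $r,t\in I_k$,
\begin{equation}\label{J}
 |J(t)|\lesssim s^{-3}\eps,\qquad\E[|\nabla b_r|^2\Xi_t]=J(t_k)+O(\delta^{1/2}s^{-3}\eps).
\end{equation}
The conditional It\^o isometry then gives
\[
 2g(t)=\int_{t_k}^t\E[|\nabla b_r|^2\Xi_{t_k}]\,dr+O(\|\theta_t\|_3^3)=(t-t_k)J(t_k)+O(\delta^{3/2}s^{-2}\eps).
\]
Thus the right-hand side of \eqref{aff} and $n^{-1}\int_{I_k}\Gamma_2$ are both equal to $sJ(t_k)/(4n^2)+O(\delta^{5/2}\eps)$. Together with \eqref{split} and \eqref{part1}, this proves \eqref{goal}, and hence \eqref{F1}.

\medskip
Step (vii). The function $\Gamma$ does not depend on $n$. Given $t<1$, choose an even $n$ such that $t\in I_k$ with $k\le n-2$. Then \eqref{F2} follows from \eqref{G1}, \eqref{ibp} and \eqref{J}. If $\beta=2$ and $t\ge1/2$, then $t_k\ge1/2$ and $\|\psi-\nabla f(X_t)\|_6\lesssim\sqrt s$. Hence $\|\Xi_t-b_t\cdot\nabla f(X_t)\|_3\lesssim1$. Replacing $\Xi_t$ by $b_t\cdot\nabla f(X_t)$ therefore changes $\Gamma_2(t)$ by $O(s^{-1}\omega^2)$. With \eqref{G1}, this gives \eqref{F3}.
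\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\omega(r)/r\le\omega(r)^3r^{-2}+r^{-1/2}$, condition (H2) implies $\int_0^1s^{-2}\eps_2(s)ds<\infty$. By \eqref{F2}, $\Gamma$ is integrable, uniformly in $f\in\C_2$. Further,
\[
 n\sum_{j=1}^nj^{-5/2}\eps_2(j/n)\lesssim\int_{1/(2n)}^1(ns)^{-1/2}s^{-2}\eps_2(s)\,ds\longrightarrow0
\]
by dominated convergence. So (a) follows from \eqref{F1}. In (b) we have $\eps_\beta(s)\le(K+K^3)s^\kappa$, and \eqref{F1} and \eqref{F2} give $|e_n(f)|\le C\sum_{j=1}^nj^{-2}(j/n)^\kappa$. This is the stated bound.
\end{proof}

We next show that the threshold and the exponents cannot be improved. It is enough to consider $d=1$. Indeed, if $\varphi$ depends only on the first coordinate, then that coordinate of \eqref{EM} is the one-dimensional scheme. Write $\bar e_n=\E Y_n-\int y\,\mu(dy)$ for the error of the mean.

\begin{thm}\label{thm:sharp}
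Let $d=1$.
\begin{enumerate}
\item[\rm(a)] For $a_j\in[0,1]$, consider the $1/3$-H\"older density ratio
\[
 \varphi(x)=1+\frac18\sum_{j\ge0}a_j2^{-j}\big(\sin(8^jx)+\sin(2\cdot8^jx)\big).
\]
Then $\bar e_n=O(1/n)$ if and only if $\sum_ja_j^3<\infty$. If $a_j=1$ for all $j$, then $\bar e_n$ is of exact order $n^{-1}\log n$ as $n\to\infty$.
\item[\rm(b)] For each $\alpha\in(0,1/3)$ there is an $\alpha$-H\"older density ratio $\varphi$, with values in $[1/2,3/2]$, such that
\[
 0<\limsup_{n\to\infty}n^{(1+3\alpha)/2}\,\bar e_n<\infty .
\]
\item[\rm(c)] Let $\alpha,\beta,\kappa$ be as in Theorem $\ref{thm:main}$\,{\rm(b)}. There are $K,c>0$ such that, for every large $n$, some target with $\rho\le2G_1$ and $\omega(r)\le Kr^\alpha$ on $(0,1]$ satisfies
\[
 \sup_{f\in\C_\beta}|e_n(f)|\ge cn^{-\min\{\kappa,1\}}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Condition (H2) says that $\rho^{1/3}$ lies in the Besov space $B^{1/3}_{3,3}$. For $a_j=(j+1)^{-1/3}$, Step (ii) below shows that $\rho^{1/3}\in B^{1/3}_{3,q}$ for all $q>3$, and yet weak order one fails. So the last index is also optimal. Lacunary series with resonant triples of frequencies serve a similar purpose for the energy flux in Eyink \cite{Eyi} and Cheskidov et al.~\cite{CCFS}, and we borrow that idea.
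\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Step (i). Let $\alpha\in(0,1/3]$. Take an integer $\Lambda\ge2^{1/\alpha}$ and $\lambda_0\ge1$, and put $\lambda_j=\lambda_0\Lambda^j$ and
\[
 \varphi(x)=1+\frac18\sum_{j\ge0}a_j\lambda_j^{-\alpha}(\sin\lambda_jx+\sin2\lambda_jx).
\]
Then $1/2\le\varphi\le3/2$, and $\int\varphi G_1=1$ because $\varphi-1$ is odd. In this step all constants depend only on $\alpha$. The modulus of continuity of $\varphi$, and hence $\omega(r)$, is bounded on $(0,1]$ by a constant times
\begin{equation}\label{mod}
 r+\sum_ja_j\lambda_j^{-\alpha}\min\{1,\lambda_jr\}\lesssim r^\alpha .
\end{equation}

Let $s=1-t\le1/2$ and write $h=h(t,\cdot)=\varphi*G_s$. For $p>0$, lacunarity gives
\begin{equation}\label{lac}
 \sum_j\lambda_j^pe^{-\lambda_j^2s/2}\le C_ps^{-p/2}.
\end{equation}
In particular $|h'|\lesssim s^{(\alpha-1)/2}$ and $|h''|\lesssim s^{(\alpha-2)/2}$. Since $X_t$ has density $G_th$,
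\[
 \E[(b'_t)^2b_t]=\int G_t\,h'\Big(\frac{h''}h-\frac{(h')^2}{h^2}\Big)^2dx=\int W\,h'(h'')^2\,dx+O(s^{2\alpha-5/2}),
\]
where $W=G_th^{-2}$. We have $\int W\ge4/9$ and $\|W(\cdot+y)-W\|_{L^1}\lesssim|y|^\alpha$. The latter implies $|\widehat W(\xi)|\lesssim|\xi|^{-\alpha}$ for $\xi\ne0$.

Expand $h'(h'')^2$ into exponentials. A term with indices $(i,j,k)$ has a coefficient of size
\[
 O\big(\lambda_i^{1-\alpha}\lambda_j^{2-\alpha}\lambda_k^{2-\alpha}e^{-(\lambda_i^2+\lambda_j^2+\lambda_k^2)s/2}\big).
\]
Its frequency is $l_1\lambda_i+l_2\lambda_j+l_3\lambda_k$ with $l_1,l_2,l_3\in\{\pm1,\pm2\}$, which is an integer multiple of $\min\{\lambda_i,\lambda_j,\lambda_k\}$. If the frequency is nonzero, integration against $W$ gains a factor $O(\lambda_i^{-\alpha}+\lambda_j^{-\alpha}+\lambda_k^{-\alpha})$. By \eqref{lac} and $1-2\alpha>0$, these terms contribute $O(s^{2\alpha-5/2})$ in total.

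Since $\Lambda\ge8$, the frequency can vanish only if $i=j=k$. For $\chi(x)=c_1\sin\lambda x+c_2\sin2\lambda x$, the mean of $\chi'(\chi'')^2$ over a period is
\[
 \big(2-\tfrac12\big)c_1^2c_2\lambda^5=\tfrac32c_1^2c_2\lambda^5 .
\]
Therefore \eqref{F3}, with $f(x)=x$, yields
\[
 \Gamma(1-s)\ge c\,s\sum_ja_j^3\lambda_j^{5-3\alpha}e^{-3\lambda_j^2s}-Cs^{2\alpha-3/2},\quad s\le1/2 .
\]
Here we used $s^{\alpha/2-1}\le s^{2\alpha-3/2}$. When $4\le\lambda_j^2\le n$, we integrate the $j$th term over $[\lambda_j^{-2},2\lambda_j^{-2}]$. We also note that $\Gamma$ is bounded on $(0,1/2]$ and that $n\sum_{j\le n}j^{-5/2}(j/n)^{1+\alpha/2}\lesssim1$. From \eqref{F1} we conclude that
\begin{equation}\label{lower}
\begin{aligned}
 n\bar e_n\ge{}&c\sum_{j:\,4\le\lambda_j^2\le n}a_j^3\lambda_j^{1-3\alpha}-C\int_{1/n}^1s^{2\alpha-3/2}ds\\
 &-Cn\sum_{j=1}^nj^{-5/2}r_j\,\omega(r_j)^3,\qquad r_j=\sqrt{j/n}.
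\end{aligned}
\end{equation}

\medskip
Step (ii). Take $\alpha=1/3$, $\Lambda=8$ and $\lambda_0=1$. By \eqref{mod}, the last two terms in \eqref{lower} are bounded. Hence $n\bar e_n\to\infty$ if $\sum a_j^3=\infty$. If $a_j\equiv1$, then $n\bar e_n\ge c\log n-C$, and Theorem \ref{thm:main}\,(b) gives the matching upper bound. Conversely, \eqref{mod} shows that
\[
 2^m\omega(8^{-m})\lesssim4^{-m}+\sum_ja_j2^{-|j-m|}.
\]
By Young's inequality, $(a_j)\in\ell^q$ implies $\int_0^1(r^{-1/3}\omega(r))^q\,dr/r<\infty$. For $q=3$ this is (H2), and Theorem \ref{thm:main}\,(a) completes the proof of (a).

\medskip
Step (iii). Take $\alpha<1/3$ and $a_j\equiv1$. Suppose that $n=R\lambda_m^2$, where $R$ is a large integer to be fixed. The first term in \eqref{lower} is at least $c\lambda_m^{1-3\alpha}$. The second is $o(n^{(1-3\alpha)/2})$ as $n\to\infty$. For the third, note that $r_j=\lambda_m^{-1}\sqrt{j/R}$. By \eqref{mod}, we have both $\omega(r)\lesssim r^\alpha$ and $\omega(r)\lesssim\lambda_m^{1-\alpha}r+\lambda_{m+1}^{-\alpha}$. So
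\[
 r_j\,\omega(r_j)^3\lesssim\lambda_m^{-1-3\alpha}\times
 \begin{cases}(j/R)^2+\Lambda^{-3\alpha},&j\le R,\\ j/R,&j>R.\end{cases}
\]
The third term is therefore at most $C\lambda_m^{1-3\alpha}(R^{-1/2}+R\Lambda^{-3\alpha})$ in absolute value, with $C$ depending only on $\alpha$. Fix first $R$ and then $\Lambda$ so large that this is less than $\frac c2\lambda_m^{1-3\alpha}$. Then
\[
 \bar e_n\ge c'n^{-(1+3\alpha)/2}
\]
for all large $n$ of the form $R\lambda_m^2$, uniformly in $\lambda_0$. Taking $\lambda_0=1$ and using Theorem \ref{thm:main}\,(b) proves (b). Every large $n$ has this form for some $\lambda_0\in[1,\Lambda)$, and $f(x)=x$ belongs to every $\C_\beta$. This proves (c) when $\kappa=(1+3\alpha)/2<1$.

\medskip
Step (iv). Two cases of (c) remain. Suppose that $\kappa=(\alpha+\beta)/2<1$. Put $\lambda=\sqrt{8n}$, $\eta=\lambda^{-\alpha}/2$ and $\varphi(x)=1+\eta\sin\lambda x$. Then $\omega(r)\lesssim r^\alpha$ and $|b(1-j/n,\cdot)|\le2\eta\lambda e^{-4j}$. The entropy of $Q$ relative to the Wiener measure is thus at most $16\eta^2/(e^8-1)$, and Pinsker's inequality gives $|\E\sin\lambda Y_n|\le\eta/8$. On the other hand, $\int\sin\lambda x\,\mu(dx)=\eta(1-e^{-2\lambda^2})/2$. Hence $f(x)=\frac12\lambda^{-\beta}\sin\lambda x$, which lies in $\C_\beta$, satisfies $|e_n(f)|\ge\lambda^{-\alpha-\beta}/16$.

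If $\kappa\ge1$, take $\mu=N(0,1/2)$ and $f(x)=\frac12\cos x$. Then $b(t,x)=-x/(2-t)$ and $\Gamma(t)=-\frac14e^{-1/4}(2-t)^{-3}$. By Theorem \ref{thm:main}\,(a), $ne_n(f)$ has a nonzero limit.
\end{proof}

The failure of weak order one is not confined to lacunary series. It also occurs for truncated densities, such as posteriors under a constraint.
\begin{enumerate}
\item[(H3)] $\rho=\rho_01_D$, where $D\subset\R^d$ is a bounded open set with $C^2$ boundary, and $\rho_0$ is positive and Lipschitz on $\overline D$.
\end{enumerate}
Let $\nu$ be the inward unit normal and $dS$ the surface measure on $\partial D$. Let $\Phi$ be the standard normal distribution function on $\R$.

\begin{thm}\label{thm:jump}
Under $(H3)$, for every $f\in\C_2$,
\[
 \lim_{n\to\infty}\frac n{\log n}\,e_n(f)=c_*\int_{\partial D}\rho_0\,\nu\cdot\nabla f\,dS,
 \qquad c_*=\frac14\int_\R\big((\log\Phi)''\big)^2\,d\Phi>0 .
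\]
\end{thm}

\begin{rem}
If $\mu$ is uniform on $D$, then the limit equals $-c_*\int\Delta f\,d\mu$. In particular, the scheme does not have weak order one for the uniform distribution on an interval.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
Constants may now depend on $\rho$. By Remark \ref{rem:ex}, $\omega(r)\lesssim r^{1/3}$, so $\eps_2(s)\lesssim s$. Theorem \ref{thm:formula} and \eqref{cum} give
\[
 ne_n(f)=\frac14\int_{1/n}^{1/2}\Pi(s)\,\frac{ds}s+O(1),\qquad
 \Pi(s)=\frac1{\sqrt s}\int G_t\,h\,|\Sigma-I|^2\,m\cdot\nabla f\,dx .
\]
Here $t=1-s$, the measure $\varphi(x+\sqrt sz)G_1(z)dz$ has mass $h=h(t,x)$, and $m$ and $\Sigma$ are the mean and covariance of its normalization. It remains to find the limit of $\Pi(s)$ as $s\to0$.

Let $\zeta\sqrt s$ be the signed distance from $x$ to $\partial D$, positive in $D$. If $\zeta\le-1$, then by Jensen's inequality and the boundedness of $\varphi$,
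\[
 h\,|\Sigma-I|^2|m|\lesssim\int(1+|z|)^5\varphi(x+\sqrt sz)G_1(z)\,dz\lesssim e^{-\zeta^2/4}.
\]
If $\zeta\ge1$, then $h$ is bounded above and away from zero, and
\[
 |\varphi(x+\sqrt sz)-\varphi(x)|\lesssim\sqrt s|z|+1_{\{|z|\ge\zeta\}}.
\]
Hence $|m|+|\Sigma-I|\lesssim\sqrt s+e^{-\zeta^2/4}$. For $R\ge1$, the set $\{|\zeta|\le R\}$ has $G_t\,dx$-measure $O(R\sqrt s)$. It follows that $\{|\zeta|>R\}$ contributes $O(s+e^{-R^2/8})$ to $\Pi(s)$.

On $\{|\zeta|\le R\}$ and for small $s$, write $x=y+\zeta\sqrt s\,\nu(y)$ with $y\in\partial D$. Then $dx=(1+o(1))\sqrt s\,d\zeta\,dS(y)$. Also $\varphi(x+\sqrt sz)$ converges boundedly, for almost every $z$, to $\rho_0(y)G_1(y)^{-1}1_{\{z\cdot\nu>-\zeta\}}$. With $\ell=(\log\Phi)'$, the formulas for the truncated normal law give
\[
 G_th\to\rho_0(y)\Phi(\zeta),\qquad m\to\ell(\zeta)\nu,\qquad\Sigma-I\to\ell'(\zeta)\,\nu\otimes\nu .
\]
The integrand is bounded, by the Jensen estimate above. Letting $s\to0$ and then $R\to\infty$, and using $\Phi\ell=\Phi'$, we obtain $\Pi(s)\to4c_*\int_{\partial D}\rho_0\,\nu\cdot\nabla f\,dS$.
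\end{proof}

Finally, we return to the first setting of \cite{EN}, where $\log\varphi$ is Lipschitz. For Lipschitz test functions, Theorem \ref{thm:main}\,(b) gives at best $n^{-1}\log n$, with a constant depending on $d$. Since the drift is now bounded, both losses can be avoided.

\begin{thm}\label{thm:lip}
If $\log\varphi$ is $L$-Lipschitz, then for all $n,d\ge1$,
\[
 \sup_{f\in\C_1}|e_n(f)|\le\frac{C(1+L)^5}n ,
\]
where $C$ is an absolute constant. The left-hand side is the $1$-Wasserstein distance between the law of $Y_n$ and $\mu$.
\end{thm}

\begin{proof}
We have $|b|\le L$, and so $|\theta|\le2L$. Differentiating $u=((f\varphi)*G_{1-t})/(\varphi*G_{1-t})$ gives
\[
 \nabla u(t,x)=\E[\nabla f(X_1)\mid X_t=x]+\operatorname{Cov}\big(f(X_1),\nabla\log\varphi(X_1)\mid X_t=x\big).
\]
By \eqref{SFD} and the Gaussian Poincar\'e inequality, the conditional standard deviation of $f(X_1)$ is at most $1+L$. Hence $|\nabla u|\le K:=(1+L)^2$.

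Fix $T<1$. On $[0,T]\times\R^d$ the functions $\nabla b$ and $\nabla^2u$ are bounded, by the cumulant formulas. Put
\[
 a^2=\E_Q\int_0^T|\nabla b_t|^2dt,\qquad c^2=\E_Q\int_0^T|\nabla^2u_t|^2dt .
\]
Under $Q$, the identities \eqref{ito} hold with $dB=\theta\,dt+d\tilde B$, where $\tilde B$ is a Brownian motion. It\^o's formula for $|b_t|^2$ and $|\nabla u_t|^2$ gives
\[
 a^2\le L^2+4L^2a,\qquad c^2\le K^2+2K^2a+4KLc .
\]
Thus $a\le C(1+L)^2$ and $c\le C(1+L)^3$. The process $\theta\cdot\nabla u$ vanishes at each $t_k$, and on $[t_k,t_{k+1})$ its drift under $Q$ is
\[
 -\nabla b:\nabla^2u-2\,\theta\cdot\nabla b\nabla u+\theta\cdot\nabla^2u\,\theta .
\]
Therefore
\[
 |\E_Qu_T-u_0|=\Big|\int_0^T\E_Q[\theta_t\cdot\nabla u_t]\,dt\Big|\le\frac{ac+4LKa+4L^2c}n\le\frac{C(1+L)^5}n .
\]
As $T\to1$, $u(T,\cdot)\to f$ uniformly, and the left-hand side tends to $|e_n(f)|$.
\end{proof}

\end{document}
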